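# Log-Transformed Conditional Variance Estimation: A Corrected Limit Theorem with an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Cheng and Peng (2009) stated a central limit theorem for a conditional variance estimator that smooths log squared residuals. We show that it is false under its stated conditions, even for independent data with centred exponential errors. We then give an elementary proof of a corrected version, with the same estimator, mixing rate, bandwidth range, bias and variance. The remainder in the bias is understood in probability. We add a smooth model on a compact design interval, kernels of bounded variation and a regular error density. We also add three conditions, none of which can be dropped: the log squared error is conditionally centred, the reciprocal error has conditional principal value zero, and the design points do not cluster in time.

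**Keywords.** Absolute regularity, conditional variance, local linear estimation, log-transformation.

**Short title.** Log-Transformed Variance Estimation.

## 1 Introduction

Consider strictly stationary observations from the model
$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad E(\varepsilon_i|X_i)=0,\quad E(\varepsilon_i^2|X_i)=1,\quad \sigma>0. \tag{1.1}$$
For a kernel $L$ and a bandwidth $h$, the local linear smooth $SV(z)$ of responses $V_1,\dots,V_n$ is the intercept $b_0$ in the minimizer of
$$\sum_{i=1}^n\{V_i-b_0-b_1(X_i-z)\}^2L\Big(\frac{X_i-z}{h}\Big).$$
Write $S_1$ for the smoother with $(L,h)=(W,h_1)$ and $S_2$ for the one with $(L,h)=(K,h_2)$. Put $\widehat m=S_2Y$ and $\widehat r_i=\{Y_i-\widehat m(X_i)\}^2$.

Fan and Yao (1998) estimated $\sigma^2$ by $S_1\widehat r$, and Yu and Jones (2004) used a local normal likelihood. Chen, Cheng and Peng (2009), henceforth CCP, took logarithms in order to cope with heavy tails. Define
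$$\log d=E\log\varepsilon^2,\qquad \xi_i=\log(\varepsilon_i^2/d),\qquad \nu=\log(d\sigma^2),\qquad r_i=\sigma^2(X_i)\varepsilon_i^2,$$
so that $\log r_i=\nu(X_i)+\xi_i$. Their estimator is
$$\widehat\sigma_3^2(x)=e^{\widehat\nu(x)}\,\frac1n\sum_{i=1}^n\widehat r_i\,e^{-\widehat\nu(X_i)},\qquad \widehat\nu=S_1\log(\widehat r+n^{-1}). \tag{1.2}$$

Theorem 1 of CCP asserts that (1.2) is asymptotically normal under conditions (C1)–(C5) below. **That statement is false, so it cannot be proved at its printed strength.** We prove its conclusion under the additional conditions (C6)–(C10), with the remainder in the bias read in probability. We also show that none of (C8)–(C10) can be omitted.

The main difficulty is the effect of $\widehat m$. CCP expand the logarithm and argue by analogy with Fan and Yao (1998), where $\widehat m-m$ is multiplied by the centred variable $\varepsilon_i$. After taking logarithms the multiplier is $1/\varepsilon_i$, which need be neither integrable nor centred. Related phenomena are known for parametric models. Regression on log squared residuals goes back to Harvey (1976), and Davidian and Carroll (1987) showed that the preliminary fit of the mean can affect residual-based variance estimators under asymmetric errors. The absence of an inverse moment also arises in Ho and Masuda (2024). We know of no earlier correction or other proof of the theorem of CCP.

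Our proof rests on one observation: on an interval of length $n^{-2/5}$, the estimation errors are nearly constant. The residuals there are therefore the true errors shifted by a single number, and a constant shift is handled by a scalar integral. The same observation handles the average in (1.2). This avoids the samplewise expansion of the logarithm and the U-statistic arguments of Fan and Yao (1998). It also avoids the results of Yao and Tong (2000) and Peligrad (1986) on which CCP rely. Beyond classical facts on independent sums, we use only a covariance inequality and a blocking inequality.

The individual devices are familiar. Freezing a function on short intervals is a simple form of the bracketing used for residual empirical processes, as in Akritas and Van Keilegom (2001). The use of bounded variation to control kernel sums goes back to Nadaraya (1965), and the last step is Bernstein's method of large and small blocks.

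Section 2 states the corrected theorem, Section 3 states the counterexamples, and Section 4 contains the proofs.

## 2 Asymptotic Normality

Let $p$ be the density of $X$ and fix a point $x$. The conditions of CCP are the following.

**(C1)** $p(x)>0$. The functions $p$, $E(Y^3|X=\cdot)$ and $E(Y^4|X=\cdot)$ are continuous at $x$, and the second derivatives of $m$ and $\sigma^2$ are uniformly continuous near $x$.

**(C2)** $E|Y|^{4+4\delta}<\infty$ for some $0<\delta<1$.

**(C3)** $K$ and $W$ are symmetric densities with bounded supports, and are Lipschitz on those supports.

**(C4)** The absolute regularity coefficients of $\{(Y_i,X_i)\}$ satisfy $\sum_j j^2\beta(j)^{\delta/(1+\delta)}<\infty$.

**(C5)** $h_j\to0$ and $\liminf nh_j^4>0$ for $j=1,2$.

We add two regularity conditions. Throughout, $C$ denotes a finite constant that may change from line to line.

**(C6)** $X$ takes values in a compact interval, say $[0,1]$, and $0<x<1$. On $[0,1]$, $p$ is positive and continuous, $m$ and $\sigma^2$ are twice continuously differentiable, and $E(Y^4|X=\cdot)$ is bounded. The kernels have bounded variation, which follows from (C3) if their supports are intervals.

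**(C7)** Given $X=z$, the error has a density $f_z$ with $f_z(u)\le C$ and $|f_z(u)-f_z(0)|\le C|u|^{1/2}$ for all $z$ and $u$. The function $\lambda^2(z)=E(\xi^2|X=z)$ is continuous at $x$.

Under (C7), every conditional moment of $\xi$ is bounded, and so is the principal value of $E(1/\varepsilon|X=z)$,
$$\kappa(z)=\int_0^\infty\frac{f_z(u)-f_z(-u)}{u}\,du .$$
We also add three structural conditions.

**(C8)** $E(\xi|X)=0$.

**(C9)** $\kappa\equiv0$.

**(C10)** $\Pr(|X_1-x|\le s,\ |X_{1+j}-x|\le s)\le Cs^2$ for all $j\ge1$ and $s>0$.

Write $\mu_2(L)=\int u^2L(u)\,du$ and $R(W)=\int W^2(u)\,du$.

**Theorem 1.** *Under (C1)–(C10),*
$$\sqrt{nh_1}\{\widehat\sigma_3^2(x)-\sigma^2(x)-\theta_{n3}\}\xrightarrow{d}N\big(0,\ p(x)^{-1}\sigma^4(x)\lambda^2(x)R(W)\big), \tag{2.1}$$
*where*
$$\theta_{n3}=\tfrac12h_1^2\,\mu_2(W)\,\sigma^2(x)\{\ddot\nu(x)-E\ddot\nu(X)\}+o_p(h_1^2+h_2^2).$$

**Remark 1.** Conditions (C7)–(C9) hold if $\varepsilon$ is independent of $X$ and has a bounded, symmetric Lipschitz density. Condition (C10) holds for independent data, and whenever the pairs $(X_1,X_{1+j})$ have uniformly bounded densities.

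**Remark 2.** CCP write $o(h_1^2+h_2^2)$ in $\theta_{n3}$, although their equations (6.5) and (6.12) have $o_p$ remainders. We prove the $o_p$ form. If $nh_1(h_1^4+h_2^4)$ is bounded, as it is for bandwidths of order $n^{-1/5}$, the remainder can be deleted and the two readings agree.

**Remark 3.** Some global condition is needed, since (1.2) uses $\widehat\nu$ at every design point and (C1) does not even ensure that $E\ddot\nu(X)$ exists. We do not claim that (C6) and (C7) are the weakest possible conditions. In particular, Theorem 1 does not cover unbounded designs, such as ARCH processes with unbounded innovations.

## 3 Counterexamples

In the following examples $X$ is uniform on $[0,1]$, $\sigma\equiv1$, $h_1=h_2=n^{-1/5}$, and both kernels are Epanechnikov.

**Theorem 2.** *Each model below satisfies (C1)–(C10), except for the condition named.*

*(i) Failure of (C9). Let the data be independent, with $\varepsilon$ independent of $X$ and $\varepsilon+1$ standard exponential. At $x=1/4$, (2.1) fails for at least one of $m(z)=0$ and $m(z)=z^3$.*

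*(ii) Failure of (C8). Let the data be independent, with $m=0$. Given $X=z$, let $\varepsilon$ be uniform on $[-\sqrt3,\sqrt3]$ with probability $z$, and standard normal otherwise. Then $\widehat\sigma_3^2(1/2)$ is inconsistent.*

*(iii) Failure of (C10). Let $m=0$, and let $\varepsilon$ be standard normal and independent of $X$. At each step, repeat the previous observation with probability $1/2$, and otherwise draw an independent one. Then the limiting variance is three times that in (2.1).*

## 4 Proofs

We assume (C1)–(C7) throughout, and say when the other conditions are used. Let $h$ be either bandwidth, and put
$$\ell=n^{-2/5},\qquad \eta=n^{-0.35}+h_1^2+h_2^2,\qquad \omega=n^{-0.06}\eta,\qquad \rho=(nh_1)^{-1/2}+h_1^2+h_2^2 .$$
Here $\rho$ is the accuracy required. Since $\rho\ge n^{-2/5}$ and $h^{-1}=O(n^{1/4})$, we have
$$\ell/h=O(n^{-0.15}),\qquad \omega\ge n^{-0.41},\qquad \tau:=\omega\log^2n+\eta^{3/2}=o(\rho).$$

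For random quantities, $O(\cdot)$ denotes a bound with a non-random constant that holds with probability tending to one, uniformly over the points, intervals and functions concerned. Call a random function $F$ on $[0,1]$ *flat* if
$$F(z)=O(\eta),\qquad F(z)-F(z')=O(\omega)\quad\text{for }|z-z'|\le\ell .$$

Let $P_n$ be the empirical law of $Z_i=(X_i,\varepsilon_i)$, let $P$ be the law of $Z_1$, and put $G_n=P_n-P$. Random functions are held fixed when integrated against these measures. We write $1_I$ for $1(X\in I)$.

We use two standard facts about absolutely regular sequences. The first is the inequality of Davydov (1968):
$$|\mathrm{Cov}\{g(Z_1),g(Z_{1+j})\}|\le C\beta(j)^{1-2/\gamma}\|g\|_\gamma^2,\qquad \gamma>2. \tag{4.1}$$
The second is that the joint law of $k$ blocks separated by gaps of length at least $q$ is within total variation distance $k\beta(q)$ of the law of independent blocks with the same marginals (Yu, 1994).

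As $\beta$ is monotone, (C4) gives $\beta(j)=o(j^{-(3+3\delta)/\delta})$, and the exponent $(3+3\delta)/\delta$ exceeds $6$. Summing (4.1) therefore gives
$$\mathrm{Var}\sum_{i=1}^kg(Z_i)\le Ck\|g\|_\gamma^2\qquad\text{for }\gamma=12/5\text{ and for }\gamma=2+2\delta. \tag{4.2}$$
Fix $q=\lceil n^{\delta/(3+3\delta)}\rceil$. Then $q=O(n^{1/6})$ and $n\beta(q)\to0$.

### 4.1 Sums over intervals

**Lemma 1.** *Let $\mathcal G$ be a non-random set of at most $n^C$ functions with $E(|g(Z)|^{12/5}|X)\le B\le C$. Suppose that $T\ge1$ and $n\Pr(\max_{\mathcal G}|g(Z)|>T)\to0$. Then, for all $g\in\mathcal G$ and all intervals $I\subset[0,1]$,*
$$G_n(g1_I)=O\big(\{n^{-1/2}(B|I|)^{5/12}+qT/n\}\log n\big).$$

**Proof.** We may take $g\ge0$. Then $P_n(g1_I)$ is monotone in $I$, so we may round the endpoints of $I$ inwards and outwards to multiples of $n^{-2}$, at a cost of $O(1/n)$. Only polynomially many pairs $(g,I)$ remain, and $\|g1_I\|_{12/5}\le C(B|I|)^{5/12}$.

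Replace $g$ by $g1(g\le T)$. With probability tending to one, no sample average changes. By Hölder's inequality, $P(g1_I)$ changes by at most $n^{-7/12}\|g1_I\|_{12/5}$.

Cut the sample into blocks of length $q$, and treat the odd and even blocks separately. As $n\beta(q)\to0$, we may take the blocks in each group to be independent. The centred block sums are bounded by $qT$, and by (4.2) their total variance is at most $V=Cn(B|I|)^{5/6}$. By Bernstein's inequality, their sum exceeds $(2Vy)^{1/2}+qTy$ in absolute value with probability at most $2e^{-y}$. Take $y$ to be a large multiple of $\log n$ and apply the union bound. ∎

For a signed measure $\pi$ on $[0,1]$, let $[\pi]_s$ be the supremum of $|\pi(I)|$ over intervals with $|I|\le s$. For arbitrary random variables $U_1,\dots,U_n$, let $[U]_s=\sup_{|I|\le s}|P_n(U1_I)|$. Call $U$ *admissible* if
$$[U]_h=O(h\eta),\qquad [U]_\ell=O(h\omega).$$
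Subdividing intervals shows that $[U]_\ell=O(\ell\eta)$ is sufficient for this.

Suppose now that $U=U(Z)$ satisfies $E(U^4|X)\le C$ and $E|U|^{4+4\delta}<\infty$. Apply Lemma 1 with $T=n^{1/(3+3\delta)}$. Then $qT/n=O(n^{-2/3})$, and $n^{-2/3}=n^{-1/2}\ell^{5/12}$. Hence
$$\begin{aligned}\sup_{|I|\le h}|G_n(U1_I)|&=O(hn^{-17/48}\log n)=O(h\eta),\\ \sup_{|I|\le \ell}|G_n(U1_I)|&=O(n^{-2/3}\log n)=O(h\omega).\end{aligned} \tag{4.3}$$
Thus $U$ is admissible if also $E(U|X)=0$. This applies to $\sigma(X)\varepsilon$ and to $\xi-E(\xi|X)$. Taking $U=1$ in (4.3) gives $P_n1_I=O(s)$ whenever $|I|\le s$ and $s\ge\ell$.

### 4.2 The local linear smoother

Let $L$ vanish outside $[-c,c]$, and write $u=(y-z)/h$. Define
$$M(z)=\int L(u)\begin{pmatrix}1&u\\u&u^2\end{pmatrix}p(z+hu)\,du,\qquad a(z)=M(z)^{-1}\binom10,$$
$$L_z^*(y)=h^{-1}L(u)\,(1,u)\,a(z).$$
For small $h$, at least one half of each kernel window lies in $[0,1]$, so $M(z)$ is uniformly positive definite. Thus $|L_z^*(y)|\le Ch^{-1}1(|y-z|\le ch)$. Moreover $a(z)\to(1/p(z),0)^\top$, uniformly on compact subsets of $(0,1)$.

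**Lemma 2.** *Let $v\in C^2[0,1]$, and let $U_1,\dots,U_n$ be any random variables.*

*(a) $SU(z)=O([U]_h/h)$ and $SU(z)=P_n(L_z^*U)+O(\eta[U]_h/h)$.*

*(b) $h^{-2}(Sv-v)$ is $O(1)$ on $[0,1]$. It converges in probability to $\frac12\mu_2(L)\ddot v$, uniformly on compact subsets of $(0,1)$.*

*(c) If $U$ is admissible, then $S(v+U)-v$ is flat.*

**Proof.** For $0\le k\le3$, put $\phi_z(y)=h^{-1}u^kL(u)$. For any finite signed measure $\pi$,
$$|\pi(\phi_z)|\le Ch^{-1}[\pi]_h,\qquad |\pi(\phi_z)-\pi(\phi_{z'})|\le Ch^{-1}[\pi]_{|z-z'|}. \tag{4.4}$$
Indeed, $u^kL(u)$ has bounded variation, so it is a signed mixture of indicators of half-lines with finite total mass. A half-line meets the kernel window in an interval of length at most $2ch$, and its translates by $z$ and $z'$ differ by an interval of length $|z-z'|$.

The normal equations give
$$SU(z)=P_n\{h^{-1}L(u)\,U\,(1,u)\}\,\widehat a(z),\qquad \widehat a(z)=\widehat M(z)^{-1}\binom10, \tag{4.5}$$
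where $u=(X-z)/h$ and $\widehat M$ is the sample version of $M$. Apply (4.4) to the $X$-marginals of $G_n$ and $P_n$. This gives $\widehat M-M=O(\eta)$, and $\widehat M(z)-\widehat M(z')=O(\ell/h)$ for $|z-z'|\le\ell$. Consequently
$$\widehat a=O(1),\qquad \widehat a-a=O(\eta),\qquad \widehat a(z)-\widehat a(z')=O(\ell/h).$$
Part (a) now follows from (4.4) and (4.5). The same formulas show that $SU$ is flat when $U$ is admissible, because $\eta\ell/h=O(\omega)$.

The smoother reproduces linear functions. For (b), subtract from $v$ its tangent at $z$. What remains is $\frac12\ddot v(z)h^2u^2+o(h^2)$, uniformly on the window. Insert this in (4.5), and use $P_n\phi_z=\int u^kL(u)p(z+hu)\,du+O(\eta)$.

For (c), subtract from $v$ its tangent at $z'$, and let $J=\{y:|y-z'|\le ch+\ell\}$. Now $v=O(h^2)$ on $J$, so $V=(v+U)1_J$ is admissible, uniformly in $z'$. For $|z-z'|\le\ell$ we have $S(v+U)(z)-v(z)=SV(z)+O(\ell^2)$, which proves (c). ∎

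### 4.3 The logarithm

By Lemma 2(c), $\widehat m-m$ is flat. Since $1/\sigma$ is Lipschitz, $A=(\widehat m-m)/\sigma$ is flat too. Define $R_i$ by
$$\log(\widehat r_i+n^{-1})=\nu(X_i)+\xi_i-2\kappa(X_i)A(X_i)+R_i. \tag{4.6}$$

**Lemma 3.** $[R]_\ell=O(\ell\tau)$.

**Proof.** Let $|I|\le\ell$. By flatness, there is a point $t\in n^{-1}\mathbb Z$ with $|t|\le C\eta$ such that $A-t=O(\omega)$ on $I$. For $X_i\in I$, put
$$w=|\varepsilon_i-t|,\qquad \widehat w=(\widehat r_i+n^{-1})^{1/2}/\sigma(X_i).$$
Then $\widehat w\ge1/n$ and $|\widehat w-w|\le s$, where $s=C\omega$ is non-random. Considering the cases $w\ge2s$ and $w<2s$ gives
$$|\log(\widehat w/w)|\le3\log n\cdot\log(1+s/w).$$
Therefore $|R_i-g_t(Z_i)|\le k_t(Z_i)$, where
$$g_t=2\log|1-t/\varepsilon|+2\kappa(X)t,\qquad k_t=Cs+6\log n\cdot\log(1+s/|\varepsilon-t|).$$

We first bound the conditional mean of $g_t$. Let $\psi(v)=\log|1-1/v|+1/v$. Its principal value integral over $\mathbb R$ is $\int_0^\infty\log|1-v^{-2}|\,dv$. This is zero, because the antiderivative $(v+1)\log(v+1)+(v-1)\log|v-1|-2v\log v$ vanishes at $0$ and at $\infty$. For $t\ne0$, the substitution $\varepsilon=tv$ and (C7) give
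$$|E(g_t|X=z)|=2|t|\,\Big|\int\psi(v)\{f_z(tv)-f_z(0)\}\,dv\Big|\le C|t|^{3/2}\int|\psi(v)||v|^{1/2}dv\le C\eta^{3/2}.$$
The last integral is finite because $\psi(v)$ is $O(1/|v|)$ at zero and $O(v^{-2})$ at infinity. For $t=0$ we have $g_t=0$.

As $f_z$ is bounded, rescaling also gives
$$E(|g_t|^{12/5}|X)\le C|t|\le C\eta,\qquad E(k_t^{12/5}|X)\le Cs\log^{12/5}n\le C\eta .$$
Splitting at $|\varepsilon-t|=1$ gives $E(k_t|X)\le Cs\log^2n$.

All the $g_t$ and $k_t$ are bounded by $C\log^2n$, unless $\varepsilon$ lies within $n^{-3}$ of one of the $O(n)$ grid points. That event has probability $O(n^{-2})$. So Lemma 1 applies with $B=C\eta$ and $T=C\log^2n$. Uniformly in $t$ and $I$, it gives
$$\frac{|G_n(g_t1_I)|+|G_n(k_t1_I)|}{\ell}=O\big(n^{-4/15}\eta^{5/12}\log n+n^{-13/30}\log^3n\big)=O(\omega).$$
Here we used $\eta\ge n^{-0.35}$, which implies $n^{-4/15}\eta^{5/12}\le n^{-1/16}\eta$. Adding the means, we obtain
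$$|P_n(R1_I)|\le|P_n(g_t1_I)|+P_n(k_t1_I)=O(\ell\tau).\qquad∎$$

### 4.4 Proof of Theorem 1

*Step 1: the expansion.* In this step we assume (C8), but not (C9) or (C10). Put $D=\widehat\nu-\nu$. The variables $\xi$, $\kappa A$ and $R$ in (4.6) are admissible, the last two because their $[\cdot]_\ell$ is $O(\ell\eta)$. So $D$ is flat by Lemma 2(c). Lemma 3 gives $[R]_{h_1}=O(h_1\tau)$, and hence by Lemma 2(a)
$$D(z)=(S_1\nu-\nu)(z)+P_n(W_z^*\xi)-2S_1(\kappa A)(z)+O(\tau). \tag{4.7}$$

Definition (1.2) can be rewritten exactly as
$$\widehat\sigma_3^2(x)/\sigma^2(x)=e^{D(x)}P_n\{(\varepsilon-A)^2e^{-D}\}. \tag{4.8}$$
The expression in braces equals $\varepsilon^2-2\varepsilon A-\varepsilon^2D+O\{(1+\varepsilon^2)\eta^2\}$.

Let $F$ be flat and let $V$ be $\varepsilon$ or $\varepsilon^2$. Partition $[0,1]$ into $\lceil1/\ell\rceil$ intervals $I$ of length at most $\ell$, and replace $F$ on each by one of its values there. By (4.2) with $\gamma=2+2\delta$, we have $E|G_n(V1_I)|\le Cn^{-1/2}$. Therefore
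$$|G_n(VF)|\le O(\omega)(P_n|V|+P|V|)+O(\eta)\sum_I|G_n(V1_I)|=O_p(\omega+\eta n^{-1/10})=o_p(\rho).$$
Also $P_n\varepsilon^2=1+O_p(n^{-1/2})$, $P(\varepsilon A)=0$ and $P(\varepsilon^2D)=\int Dp$. So (4.8) becomes
$$\widehat\sigma_3^2(x)/\sigma^2(x)-1=\Lambda D+o_p(\rho),\qquad \Lambda F:=F(x)-\int_0^1F(z)p(z)\,dz .$$

Now apply $\Lambda$ to (4.7). Lemma 2(b) evaluates the first term. The integral of the second is $P_n\{\xi\varphi(X)\}$, where $\varphi(y)=\int W_z^*(y)p(z)\,dz$ is bounded and non-random. This is $O_p(n^{-1/2})$ by (C8) and (4.2). We conclude that
$$\frac{\widehat\sigma_3^2(x)}{\sigma^2(x)}-1=P_n(W_x^*\xi)+\tfrac12h_1^2\mu_2(W)\Lambda\ddot\nu-2\Lambda S_1(\kappa A)+o_p(\rho). \tag{4.9}$$

*Step 2: the normal limit.* Under (C9) the third term of (4.9) vanishes. The remainder splits as $o_p\{(nh_1)^{-1/2}\}+o_p(h_1^2+h_2^2)$. With $h=h_1$ and $\zeta_i=h^{1/2}W_x^*(X_i)\xi_i$, it remains to show that
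$$n^{-1/2}\sum_{i=1}^n\zeta_i\xrightarrow{d}N(0,v_0),\qquad v_0=\lambda^2(x)R(W)/p(x).$$

We have $E\zeta_1=0$, $E\zeta_1^2\to v_0$ and $E\zeta_1^4\le C/h$. Hölder's inequality and (C10) give $|E\zeta_1\zeta_{1+j}|\le Ch^{1/2}$, while (4.1) with $\gamma=4$ gives $|E\zeta_1\zeta_{1+j}|\le Ch^{-1/2}j^{-3}$. Using the first bound for $j\le h^{-1/3}$ and the second for larger $j$, we get
$$\sum_{j\ge1}|E\zeta_1\zeta_{1+j}|=O(h^{1/6}).$$
Hence the sum of any $k$ distinct terms $\zeta_i$ has variance $k\{v_0+o(1)\}$, uniformly.

Take blocks of length $Q=\lceil n^{1/5}\rceil$ separated by gaps of length $q=o(Q)$. The $o(n)$ indices outside the blocks contribute $o_p(1)$. Since $n\beta(q)\to0$, we may take the blocks to be independent. The normalized block sums have total variance tending to $v_0$. The sum of their fourth moments is at most
$$n^{-2}(n/Q)\,Q^4E\zeta_1^4\le CQ^3/(nh)=O(n^{-3/20}).$$
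Lyapunov's theorem completes the proof. ∎

### 4.5 Proof of Theorem 2

The conditions claimed to hold are immediate; in (iii), note that $\beta(j)\le2^{-j}$. Write $h=n^{-1/5}$. Then $\sqrt{nh}=h^{-2}$, $\rho=3h^2$ and $\theta_{n3}=o_p(h^2)$.

(i) Here $\kappa$ is the constant
$$\kappa=e^{-1}\Big(-2\int_0^1\frac{\sinh u}{u}\,du+\int_1^\infty\frac{e^{-u}}{u}\,du\Big)<e^{-1}(-2+e^{-1})<0 .$$
Construct both models from the same $(X_i,\varepsilon_i)$. The first two terms of (4.9) are then identical in the two models. By linearity, the two functions $A$ differ by $b=S_2m-m$, where $m(z)=z^3$.

By Lemma 2(b), $h^{-2}b$ is $O(1)$ and converges in probability to $3\mu_2(K)z$, locally uniformly in $(0,1)$. The same holds for $h^{-2}S_1b$, since $S_1$ reproduces linear functions, uses only points within $O(h)$, and has bounded supremum norm by Lemma 2(a). By (4.9), the difference of the two statistics in (2.1) therefore converges in probability to
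$$-6\kappa\mu_2(K)\big(\tfrac14-\tfrac12\big)=\tfrac32\kappa\mu_2(K)\ne0 .$$
They cannot both converge to the same normal law.

(ii) The mean of $\log\varepsilon^2$ is $\log3-2\approx-0.90$ for the uniform law and about $-1.27$ for the normal law. Thus $\alpha(z)=E(\xi|X=z)$ is a nonzero multiple of $z-\frac12$. Also $\kappa=0$ by symmetry.

Apply Lemma 2(c) to (4.6), with $v=\nu+\alpha$ and $U=\xi-\alpha(X)+R$. This gives $D=\alpha+O(\eta)$. By (4.8) and Jensen's inequality,
$$\widehat\sigma_3^2(1/2)\xrightarrow{p}Ee^{-\alpha(X)}>1=\sigma^2(1/2).$$

(iii) Expansion (4.9) holds with $\kappa=0$. Now $E\zeta_1\zeta_{1+j}=2^{-j}E\zeta_1^2$. So a sum of $k$ distinct terms has variance at most $3kE\zeta_1^2$, and a block sum has variance $Q\{3v_0+o(1)\}$. The blocking argument of Step 2 gives the limit $N(0,3v_0)$. ∎

## References

[1] M.G. Akritas and I. Van Keilegom (2001). Non-parametric estimation of the residual distribution. *Scand. J. Statist. 28, 549–567.*

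[2] L.-H. Chen, M.-Y. Cheng and L. Peng (2009). Conditional variance estimation in heteroscedastic regression models. *J. Statist. Plann. Inference 139, 236–245.*

[3] M. Davidian and R.J. Carroll (1987). Variance function estimation. *J. Amer. Statist. Assoc. 82, 1079–1091.*

[4] Yu.A. Davydov (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl. 13, 691–696.*

[5] J. Fan and Q. Yao (1998). Efficient estimation of conditional variance functions in stochastic regression. *Biometrika 85, 645–660.*

[6] A.C. Harvey (1976). Estimating regression models with multiplicative heteroscedasticity. *Econometrica 44, 461–465.*

[7] K.L.K. Ho and H. Masuda (2024). Adaptive ridge approach to heteroscedastic regression. *arXiv:2402.13642.*

[8] E.A. Nadaraya (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl. 10, 186–190.*

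[9] M. Peligrad (1986). Recent advances in the central limit theorem and its weak invariance principle for mixing sequences of random variables. In *Dependence in Probability and Statistics, 193–223. Birkhäuser, Boston.*

[10] Q. Yao and H. Tong (2000). Nonparametric estimation of ratios of noise to signal in stochastic regression. *Statistica Sinica 10, 751–770.*

[11] B. Yu (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab. 22, 94–116.*

[12] K. Yu and M.C. Jones (2004). Likelihood-based local linear estimation of the conditional variance function. *J. Amer. Statist. Assoc. 99, 139–144.*
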